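# HOW FAST A FIXED BILINEAR OPERATOR CAN MAKE THE SUPER-HALLEY METHOD ON QUADRATIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Hernández and Salanova replaced the second derivative in the Super-Halley method by a fixed bilinear operator $A$ and left its choice open. We determine how much this choice can gain on certain quadratic equations with distant starting points. For the systems $x_i^2=a_i$, started at most a factor $R$ above their positive solutions, the best $A$ for the whole class reaches a fixed relative accuracy in $2\sqrt{\log_{10}R}+O(1)$ steps in the worst case. Newton's method and the Super-Halley method need $\Theta(\log R)$ steps. We also treat finite-dimensional equations of M-matrix or Riccati type with a definite quadratic term and a stabilizing solution. For these, $A=\theta F''$ gives convergence from every stabilizing point if $1\le\theta\le4/3$, and the upper limit is sharp. For each such equation, the best constant $\theta$ needs $\Theta(\sqrt{\log R})$ steps and the best prescribed sequence $\theta_n$ needs $\Theta(\log\log R)$, where $R$ now bounds the normalized error after one Newton step.

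*AMS subject classification:* 65H10, 65J15, 15A24.

*Key words:* Quadratic equations, Super-Halley method, Newton's method, global convergence, lower bounds, Riccati equations.

## 1 Introduction.

Let $F$ be a differentiable operator between Banach spaces, and suppose that a solution of

$$F(x)=0 \tag{1.1}$$

is to be computed by iteration. Hernández and Salanova [7] proposed to use the Super-Halley method with a fixed bilinear operator $A$ in place of $F''$, following Ezquerro's modification of the Chebyshev method [3]. They proved a Kantorovich-type theorem and left open the question of how to choose $A$ [7, Remark 3.1].

The largest gain over Newton's method in the scalar analysis of [7] occurs for $A=F''$, when one step equals two Newton steps. The same factor of two appears in the last example of [7], a quadratic system started far from its solution. Since $F''$ is constant in these cases, one might expect $A=F''$ to be the best choice.

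We show that the gain can be unbounded, and we find its limit. For the systems $x_i^2=a_i$ with $\sqrt a\le x_0\le R\sqrt a$, an operator slightly smaller than $\frac43F''$, depending only on $R$, reaches a fixed relative accuracy in

$$2\sqrt{\log_{10}R}+O(1)$$

steps. No bilinear operator does better on this class, apart from the bounded term. Among the multiples of $F''$, the same order is optimal for every equation in a larger class, defined by (I)–(III) below. This class contains the last example of [7] and the algebraic Riccati equations with a definite quadratic term and a stabilizing solution. All results refer to exact arithmetic.

Section 2 contains the method, the earlier work and the proofs. Section 3 gives three applications and states what remains open.

## 2 The choice of the bilinear operator.

With $\Gamma_n=F'(x_n)^{-1}$ and $L_n=\Gamma_nA(\Gamma_nF(x_n),\cdot)$, the iteration of [7] is

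$$x_{n+1}=x_n-\Big[I+\tfrac12L_n(I-L_n)^{-1}\Big]\Gamma_nF(x_n),\qquad n\ge0. \tag{2.1}$$

Equivalently, one step maps $x$ to $x^+=x+c-q$, where

$$F'(x)c=-F(x),\qquad [F'(x)+A(c,\cdot)]\,q=\tfrac12A(c,c). \tag{2.2}$$

The step exists when both linear operators in (2.2) are invertible. If $F$ is quadratic and $A=\theta F''$, the second operator is $F'(x+\theta c)$. Thus $\theta=0$ gives one Newton step and $\theta=1$ gives two. The scalar analysis in [7] covers $0\le\theta\le1$.

For Riccati equations, convergence of Newton's method from every stabilizing point goes back to Kleinman [8]. Damm and Hinrichsen [2] extended it to ordered spaces. Benner and Byers [1] used line searches with step lengths in $[0,2]$, and Guo and Lancaster [6] doubled the Newton step at singular solutions. Our choice $\theta\approx4/3$ is a form of this classical doubling, and the first part of Lemma 2.4 is the analogue of a stability result in [1].

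For matrix square roots and sign functions, iterations whose coefficients change at each step are known to need $O(\log\log R)$ steps [4, 9]. These results rest on scalar rational approximation. Iterations with fixed coefficients have been optimized for local order [5]. We know of no earlier bound of order $\sqrt{\log R}$, upper or lower, for a stationary iteration of this kind. Our estimates also cover coupled equations whose iterates do not commute.

From Section 2.2 on, we work under the following conditions.

**(I)** $X$ is a real linear space of Hermitian $d\times d$ matrices that contains the identity and the square of each of its elements. It carries the spectral norm and the semidefinite order.

**(II)** $F(x)=x^2+Bx-b$, where $b\in X$, the map $B:X\to X$ is linear, and $\exp(-tB)$ is positive (order preserving) for $t\ge0$.

**(III)** $F$ has a stabilizing zero $x^*$. A point $x$ is called *stabilizing* if $F'(x)$ has a positive inverse.

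The diagonal matrices give $X=\mathbb R^d$ with the max-norm and the componentwise product. Condition (II) then says that the off-diagonal entries of $B$ are nonpositive.

We write $u\circ v=(uv+vu)/2$ and identify real numbers with multiples of the identity. Throughout, $\log=\log_{10}$ and $R\ge10$. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.1 Upper and lower bounds for scalar quadratic equations.

For $f(z)=z^2-1$ and $A=\theta f''$, the step (2.2) is the odd function

$$\Phi(z)=\frac{(4-3\theta)z^4+(4+2\theta)z^2+\theta}{4z\,((2-\theta)z^2+\theta)}. \tag{2.3}$$

It exists exactly where the denominator is nonzero. For $\theta\ne2$,

$$\Phi(z)=mz+\frac1{4z}+\frac{(3-4m)^2z}{4(z^2+2-4m)},\qquad m=\frac{4-3\theta}{4(2-\theta)}. \tag{2.4}$$

The number $m$ is the linear rate found in [7, Theorem 2.3(b)]. The range $1\le\theta\le4/3$ corresponds to $1/4\ge m\ge0$.

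A small $m$ reduces very large iterates quickly. Below $m^{-1/2}$, however, the orbit bounces approximately as $z\mapsto5/(2z)\mapsto z/10$. The following choice balances the two phases:

$$\theta_R=\frac{4-8m}{3-4m},\qquad m=10^{-\sqrt{\log R}}. \tag{2.5}$$

**Lemma 2.1.** *Let $\theta=\theta_R$, $z_0\in[1,R]$ and $W(z)=z+\sqrt{10}/(4z)$. All the iterates $z_{n+1}=\Phi(z_n)$ are positive, and $W(z_n)\le22$ for $n\ge2\lceil\sqrt{\log R}\,\rceil$.*

**Proof.** Put $\ell=\sqrt{\log R}$, so that $m=10^{-\ell}\le1/10$. By (2.4),

$$mz\le\Phi(z)\le mz+\frac5{2z},\qquad z>0.$$

If $z_0,\dots,z_{n-1}\ge m^{-1/2}$, it follows that

$$z_n\le m^nR+\frac{5m^{1/2}}{2(1-m)}\le m^nR+1.$$

For $n=\lceil\ell\rceil$ the right side is at most $2<m^{-1/2}$. Hence there is a first index $k\le\lceil\ell\rceil$ with $z_k<m^{-1/2}$. Also $z_k\ge m^{1/2}$, so $W(z_k)\le2m^{-1/2}$.

For $z\ge1$, formula (2.4) gives $\Phi(z)\le mz+5/2$ and $\Phi(z)\ge(\frac52-6m)z/(z^2+2)$. The latter implies $1/\Phi(z)\le\frac25(1+4m)(z+2)$. For $0<z\le1$ it gives $1/4\le\Phi(z)\le1/(4z)+1$. In both cases

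$$W(\Phi(z))\le\rho W(z)+5,\qquad \rho=10^{-1/2}(1+8m)<0.57.$$

Since $m(\ell+1)\le1/5$, we obtain for $j\ge\lceil\ell\rceil$

$$W(z_{k+j})\le2m^{-1/2}\rho^{\lceil\ell\rceil}+\frac5{1-\rho}\le2(1+8m)^{\ell+1}+12\le22.\qquad\square$$

The lower bound holds for all real parameters.

**Theorem 2.2.** *There is an absolute constant $C$, and for every $\theta\in\mathbb R$ a number $\gamma_\theta>0$, with the following property. For each $R\ge10$, there is a nonempty open interval of points $z_0\in[1,R]$ for which $z_n$ exists and $|z_n-1|>1/2$ whenever*

$$0\le n\le\max\{2\sqrt{\log R},\ \gamma_\theta\log R\}-C.$$

**Proof.** By continuity, one such $z_0$ suffices. We shall have $\gamma_\theta\le2$, so we may assume that $R$ exceeds any given absolute constant.

We first estimate the bouncing phase. Uniformly for $|m|\le1/4$, formula (2.4) gives

$$z\Phi(z)=\tfrac52+O(|m|z^2+z^{-2})\quad(z\ge1),\qquad u\Phi(u)=\tfrac14+O(u^2)\quad(0<u\le1).$$

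So there is an absolute $H\ge40$ such that $z\ge H$ and $|m|z^2\le H^{-2}$ imply $0<\Phi(z)<1/2$ and

$$\Phi(\Phi(z))=\frac z{10}(1+\delta),\qquad|\delta|\le\min\{\tfrac12,\ C(|m|z^2+z^{-2})\}. \tag{2.6}$$

Start at a point $Z\ge H$ with $|m|Z^2\le H^{-2}$, and let $p$ be the first index with $z_{2p}<H$. Up to that index, each even iterate is between $1/20$ and $3/20$ times the previous one. The sums of $|m|z_{2j}^2$ and of $z_{2j}^{-2}$ over $j<p$ are therefore bounded by absolute constants. Multiplying the relations (2.6), we get $H>z_{2p}\ge10^{-p}Z/C$. Thus

$$|z_n-1|>\tfrac12\quad\text{for } n\le2p,\qquad 2p\ge2\log Z-C. \tag{2.7}$$

*Case 1: $|m|\le H^{-4}$.* Let $Z=\min\{R/2,\ H^{-1}|m|^{-1/2}\}$, with $Z=R/2$ if $m=0$. If $Z=R/2$, then (2.7) gives $2\log R-C$ steps, which is enough.

Otherwise put $\ell=\log(1/|m|)$. By (2.4), $|\Phi(z)-mz|\le3/z$ for $z>0$. Starting from $\zeta_0=Z$, the intermediate value theorem provides points

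$$\zeta_{j+1}\in\Big[\frac{\zeta_j-1}{|m|},\frac{\zeta_j+1}{|m|}\Big]\quad\text{with}\quad|\Phi(\zeta_{j+1})|=\zeta_j.$$

By induction, $\zeta_j\ge Z$ and $\zeta_j+2\le2Z|m|^{-j}$. Hence $\zeta_k\le R$ for

$$k=\Big\lfloor\frac{\log(R/(2Z))}{\ell}\Big\rfloor\ge\frac{\log R}{\ell}-\frac32.$$

Take $z_0=\zeta_k$. As $\Phi$ is odd, $|z_n|$ runs through $\zeta_k,\dots,\zeta_0$ and then through the orbit of $Z$. Since $2\log Z=\ell-2\log H$, the inequality $|z_n-1|>1/2$ persists for at least

$$\frac{\log R}{\ell}+\ell-C\ \ge\ 2\sqrt{\log R}-C$$

steps. We may take $\gamma_\theta=1/\ell$, or $\gamma_\theta=2$ if $m=0$.

*Case 2: $|m|>H^{-4}$ or $\theta=2$.* Now $\theta$ lies outside a fixed neighbourhood of $4/3$. So $|4-3\theta|\ge\gamma(1+|\theta|)$ for an absolute $\gamma\in(0,1]$. By (2.3), there is an absolute $H'\ge2$ such that, wherever the step exists,

$$|\Phi(z)|\ge\frac{\gamma z^4-4z^2-1}{8|z|^3}\ge\frac\gamma{16}|z|,\qquad|z|\ge H'.$$

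Put $\gamma_\theta=1/\log(16/\gamma)$. Orbits from $[R/2,R]$ satisfy $|z_n|\ge H'$ for $n\le\gamma_\theta\log R-C$. Only finitely many of them break down during these steps, because $\Phi$ is a nonconstant rational function. Finally, $\gamma_\theta\log R\ge2\sqrt{\log R}-1/\gamma_\theta$, and here $\gamma_\theta$ is absolute. $\square$

### 2.2 A global convergence result.

Assume (I)–(III), and let $A=\theta F''$, that is, $A(u,v)=2\theta\,u\circ v$. Put

$$J=F'(x^*),\qquad M=\|J\|,\qquad\beta=\|J^{-1}\|.$$

For $e=x-x^*$ we have $F(x)=Je+e^2$ and $F'(x)u=Ju+2e\circ u$.

When $\theta>1$ the error need not decrease, so we follow another quantity. For stabilizing $x$, define

$$w=w(x)=F'(x)^{-1}e^2\ge0.$$

Since $F(x)=F'(x)e-e^2$, the correction in (2.2) is $c=w-e$. Thus $w$ is the error that one Newton step from $x$ would leave. Moreover,

$$Jw=e^2-2e\circ w=c^2-w^2. \tag{2.8}$$

The next lemma adapts a standard criterion for inverse positivity (see [11]).

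**Lemma 2.3.** *Let $x\in X$. If $\phi\ge0$ and $F'(x)\phi\ge(x-x^*)^2$, then $x$ is stabilizing and $w(x)\le\phi$.*

**Proof.** Let $T=F'(x)$. The map $u\mapsto-2x\circ u$ generates the positive semigroup $u\mapsto\exp(-tx)\,u\exp(-tx)$. By (II) and the Lie product formula, $\exp(-tT)$ is positive for $t\ge0$.

The element $\psi=J^{-1}1$ is positive definite, since a positive invertible map preserves the interior of the cone. For small $\tau>0$, both $u=\phi+\tau\psi$ and

$$Tu\ge e^2+\tau+2\tau e\circ\psi=(e+\tau\psi)^2+\tau-\tau^2\psi^2$$

are positive definite. Hence $Tu\ge\delta u$ for some $\delta>0$, and differentiation gives $\exp(-tT)u\le\exp(-\delta t)u$. Every element of $X$ lies between two multiples of $u$, so the semigroup decays exponentially. Therefore $T^{-1}=\int_0^\infty\exp(-tT)\,dt$ exists and is positive. Applying it to the hypothesis gives $w(x)\le\phi$. $\square$

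A superscript $+$ will mark quantities at the next iterate.

**Lemma 2.4.** *Let $x$ be stabilizing and $1\le\theta\le4/3$. Then the step exists, $x^+$ is stabilizing, and*

$$0\le q\le\tfrac32w,\qquad e^+=w-q,\qquad0\le w^+\le w-\tfrac35q. \tag{2.9}$$

**Proof.** Put $y=x+\theta c$ and $s=y-x^*=w+(\theta-1)c$. By (2.8),

$$F'(y)w=c^2+w^2+2(\theta-1)c\circ w=s^2+\theta(2-\theta)c^2. \tag{2.10}$$

Lemma 2.3 shows that $y$ is stabilizing. So the step exists, $q=\theta F'(y)^{-1}c^2\ge0$, and $e^+=w-q$. By (2.10), $F'(y)(w-(2-\theta)q)=s^2\ge0$, whence $q\le w/(2-\theta)\le\frac32w$.

Next,

$$F'(x^+)w=c^2+w^2-2q\circ w,\qquad F'(x^+)q=\theta c^2-2q^2-2(\theta-1)c\circ q.$$

Combining these identities gives a sum of squares:

$$F'(x^+)\big(w-\tfrac35q\big)=(e^+)^2+\tfrac15\big(q+3(\theta-1)c\big)^2+\tfrac15(4-3\theta)(3\theta-1)c^2.$$

Since $w-\frac35q\ge0$, Lemma 2.3 completes the proof. $\square$

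Every equation of our class contains a copy of the scalar one, on a line through two of its solutions.

**Lemma 2.5.** *There is $\Delta\ge0$ with $1/(2\beta)\le\|\Delta\|\le M/2$ such that the points $x(z)=x^*+(z-1)\Delta$ have the following properties.*

(i) *For $z>0$, the point $x(z)$ is stabilizing and $w(x(z))=\dfrac{(z-1)^2}{2z}\Delta$.*

(ii) *For every real $\theta$, the step from $x(z)$ exists for all but finitely many $z$. When it exists, it leads to $x(\Phi(z))$.*

(iii) *$F'(x(0))$ is singular.*

**Proof.** The map $u\mapsto J^{-1}u^2/\operatorname{tr}(J^{-1}u^2)$ sends the compact convex set $\{u\in X:u\ge0,\ \operatorname{tr}u=1\}$ continuously into itself. By Brouwer's theorem it has a fixed point, and a positive multiple $\Delta$ of this point satisfies $J\Delta=2\Delta^2$. Taking norms gives the bounds on $\|\Delta\|$. Furthermore,

$$F(x(z))=(z^2-1)\Delta^2,\qquad F'(x(z))\Delta=2z\Delta^2,\qquad A(\Delta,\Delta)=2\theta\Delta^2.$$

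These identities give (iii) and, with Lemma 2.3, also (i). They reduce (2.2) to the scalar step whenever the step exists.

The polynomial $\det F'(x(z))$ is nonzero at $z=1$, so it has finitely many zeros. The step fails only if $z$ or $((2-\theta)z^2+\theta)/(2z)$ is one of them. This proves (ii). $\square$

In what follows, $V_n=\|w(x_n)\|$, and $C_F$ denotes constants that depend only on $d$, $M$ and $\beta$.

**Theorem 2.6.** *Assume* (I)–(III).

(i) *Let $x_0$ be stabilizing, and use $A=\theta_nF''$ at step $n$, with arbitrary $\theta_n\in[1,4/3]$. All iterates exist and are stabilizing, $V_n$ is nonincreasing, and $x_n\to x^*$ at least quadratically. If $V_k\le4096M$ and $0<\varepsilon\le1/10$, then*

$$\|x_n-x^*\|\le\varepsilon\qquad\text{for } n\ge k+\log_2\log(1/\varepsilon)+C_F.$$

(ii) *For every fixed $\theta>4/3$, the iteration breaks down from some stabilizing point.*

**Proof.** Lemma 2.4 gives the existence and stability of the iterates, the monotonicity of $V_n$, and $\|e_{n+1}\|\le V_n$.

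Fix any $k$, put $D=2M+3V_k$, and let $n\ge k$. By (2.8), $\|c_n\|\le V_n+M$. Hence $\|F'(y_n)\|\le M+2\|s_n\|\le D$, and so $\|c_n\|^2\le D\|q_n\|$. Identity (2.8) also gives $w_n\le J^{-1}c_n^2$, so that $V_n\le\beta D\|q_n\|$. Taking traces in (2.9), we find

$$\operatorname{tr}w_{n+1}\le\Big(1-\frac3{5d\beta D}\Big)\operatorname{tr}w_n.$$

This proves convergence. If $V_k\le4096M$, it shows that $\|e_n\|\le1/(4\beta)$ for $n\ge k+C_F$. In that ball, the Banach lemma gives $\|F'(x_n)^{-1}\|\le2\beta$, and therefore

$$\|e_{n+1}\|\le V_n\le2\beta\|e_n\|^2.$$

The remaining assertions of (i) follow.

If $\theta>4/3$, the numerator of (2.3) has a positive zero $z_0$. By Lemma 2.5, the step from the stabilizing point $x(z_0)$ either does not exist or leads to $x(0)$, where $F'$ is singular. $\square$

### 2.3 The optimal number of iterations.

The following estimates show that a small $m$ acts on a coupled equation much as it does on a scalar one. Their constants do not depend on the dimension.

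**Lemma 2.7.** *Assume* (I)–(III). *Take two steps from a stabilizing point with the same $\theta\in[1,4/3]$. Let $V,V^+,V^{++}$ be the successive values of $\|w\|$, and let $r=\sqrt{MV}$. Then*

$$V^+\le\tfrac7{10}V+\tfrac9{10}r \tag{2.11}$$

*and, if $m>0$,*

$$V^{++}\le mV+4r/m. \tag{2.12}$$

**Proof.** By (2.8), $\|c^2-w^2\|\le r^2$, so $c^2\le(w+r)^2$. The matrix square root is order preserving, and hence $\pm c\le w+r$. With $h=c+w=2w-e$, this gives

$$h\ge-r,\qquad s\ge(2w-r)/3. \tag{2.13}$$

Given $g\in X$, let $\lambda$ be its largest eigenvalue, $\xi$ a corresponding unit eigenvector, and $\omega(u)=\langle u\xi,\xi\rangle$. Then $\omega(u\circ g)=\lambda\omega(u)$ for all $u\in X$. We use this to prove that, for $\rho\ge r$,

$$-w\le g\le w,\quad F'(y)g\le\rho^2\quad\Longrightarrow\quad g\le\tfrac32\rho. \tag{2.14}$$

Indeed, $\omega(w)\ge\lambda$ and $\|Jg\|\le r^2$. If $\lambda>\frac32\rho$, then (2.13) gives the contradiction

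$$\omega(F'(y)g)=\omega(Jg)+2\lambda\omega(s)\ge-r^2+\tfrac23\lambda(2\lambda-r)>\rho^2.$$

Put $\kappa=1-2m=\theta/(4-2\theta)\in[\frac12,1]$. From (2.10) and $F'(y)q=\theta c^2$ we obtain

$$F'(y)(\tfrac12w-q)=\tfrac\theta2(w^2-c^2)-\tfrac{\theta-1}2(w-c)^2,$$

$$F'(y)(\kappa w-q)=\tfrac\theta2(w^2-c^2)+\kappa(\theta-1)h^2.$$

By (2.9), both $\frac12w-q$ and $\kappa w-q$ lie between $-w$ and $w$. The first identity and (2.14) give $q\ge\frac12w-\frac32r$. Together with (2.9), this proves (2.11).

Note that $\kappa w-q=e^+-2mw$. Applying (2.14) to this element and to its negative, we get

$$-\tfrac32r\le e^+-2mw\le\tfrac32\max\{r,\|h\|\}. \tag{2.15}$$

We claim that $\|h^+\|\le3r/m$. Since $V^+\le V$, relations (2.8), (2.9) and (2.13) give

$$-r\le h^+\le\tfrac52w,\qquad\|e^+\circ h^+\|=\|Jw^+\|\le r^2.$$

Let $\lambda$ and $\omega$ now belong to $g=h^+$, and suppose that $\lambda>3r/m$. Then $\omega(w)\ge\frac25\lambda$, and (2.15) yields

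$$\omega(e^+)\ge\tfrac45m\lambda-\tfrac32r>\tfrac9{10}r.$$

So $\omega(e^+\circ h^+)=\lambda\omega(e^+)>r^2$, which is impossible. This proves the claim.

The same claim at the second step gives $\|h^{++}\|\le3r/m$. Using also (2.15) at that step, we conclude that

$$2w^{++}=e^{++}+h^{++}\le2mw^++\frac{9r}{2m}+\frac{3r}m.$$

This implies (2.12). $\square$

Let $\mathcal S_R$ be the set of stabilizing points with $\|w(x_0)\|\le RM$. Consider a real sequence $\boldsymbol\theta=(\theta_n)$, prescribed independently of $x_0$. Let $N(\boldsymbol\theta)$ be the least $n$ such that, for every $x_0\in\mathcal S_R$, the iterate $x_n$ exists and $\|x_n-x^*\|\le\varepsilon$. We set $N(\boldsymbol\theta)=\infty$ if there is no such $n$, and write $N(\theta)$ for a constant sequence.

**Theorem 2.8.** *Assume* (I)–(III), *$R\ge10$ and $0<\varepsilon\le\min\{1/10,1/(4\beta)\}$. With $E=\log_2\log(1/\varepsilon)+C_F$, the following hold.*

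(i) *For every real $\theta$, we have $N(\theta)\ge\gamma_\theta\log R-C$. If $1\le\theta\le4/3$, then $N(\theta)\le11\log R+E$.*

(ii) *For the best fixed parameter,*

$$2\sqrt{\log R}-C\le\inf_{\theta\in\mathbb R}N(\theta)\le N(\theta_R)\le45\sqrt{\log R}+E.$$

(iii) *For the best prescribed sequence,*

$$\log_4\log R-1\le\inf_{\boldsymbol\theta}N(\boldsymbol\theta)\le17\log\log R+E.$$

**Proof.** By Lemma 2.5, $\mathcal S_R$ contains $x(z)$ for $1\le z\le R$, and $\|x(z)-x^*\|\le\varepsilon$ implies $|z-1|\le1/2$. In the interval given by Theorem 2.2, only finitely many starting points meet a nonexistent step within the stated number of steps. This proves the lower bounds in (i) and (ii).

For the lower bound in (iii), let $n=N(\boldsymbol\theta)$ be finite. The composition $g$ of the first $n$ scalar steps is an odd rational function of degree at most $4^n$, and $|g-1|\le1/2$ on $[1,R]$. Write $g=P/Q$ in lowest terms and put $U=Q-P$. One of $P,Q$ is even and the other is odd, so

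$$\left|\frac{U(t)}{U(-t)}\right|=\left|\frac{1-g(t)}{1+g(t)}\right|\le\frac13,\qquad1\le t\le R.$$

We now follow Newman [10], whose inequality states that for every $\zeta\in\mathbb C$,

$$\int_1^R\ln\left|\frac{t-\zeta}{t+\zeta}\right|\frac{dt}t\ge-\frac{\pi^2}2.$$

Summing over the zeros of $U$ gives $\ln3\cdot\ln R\le4^n\pi^2/2$, which implies the lower bound.

For the upper bounds, Theorem 2.6 shows that it suffices to reach $V_n\le4096M$. By (2.11),

$$V_n\ge81M\quad\Longrightarrow\quad V_{n+1}\le\tfrac45V_n. \tag{2.16}$$

Since $1/\log(5/4)<10.4$, this proves (i).

For (ii), let $\ell=\sqrt{\log R}$ and $m=10^{-\ell}$. As long as $V_n\ge16M/m^4$, estimate (2.12) gives $V_{n+2}\le2mV_n$. Since $\log(1/(2m))\ge2\ell/3$, we reach $V_n\le16M/m^4$ in at most $3\ell+2$ steps. By (2.16), at most $42\ell+1$ further steps give $V_n\le81M$.

For (iii), put $R_0=R$. While $R_j>4096$, take two steps with $m=2R_j^{-1/4}<1/4$ and set $R_{j+1}=4R_j^{3/4}$. Afterwards use $\theta=1$. By (2.12) and induction, $V_{2j}\le R_jM$. As

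$$\log(R_j/256)=(3/4)^j\log(R/256),$$

the first phase has at most $17\log\log R+2$ steps. $\square$

For uncoupled systems we obtain the exact constant, and the lower bound covers every bilinear operator, symmetric or not.

**Theorem 2.9.** *Let $d\ge1$ and $R\ge10$. Consider all problems*

$$F(x)=x^2-a,\qquad a\in(0,\infty)^d,\qquad\sqrt a\le x_0\le R\sqrt a,$$

*with componentwise operations, and put $\eta_n=\|x_n/\sqrt a-1\|_\infty$. There is an absolute constant $C$ with the following properties.*

(i) *If $A(u,v)=2\theta_Ruv$ and $0<\varepsilon\le1/10$, then for all these problems the iterates exist and*

$$\eta_n\le\varepsilon\qquad\text{for } n\ge2\sqrt{\log R}+\log_2\log(1/\varepsilon)+C.$$

(ii) *For every bilinear $A:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$, there is one of these problems for which $x_n$ exists and*

$$\eta_n>\tfrac12\qquad\text{for } 0\le n\le2\sqrt{\log R}-C.$$

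**Proof.** In (i), each component of $x_n/\sqrt a$ follows the scalar iteration. By Lemma 2.1, after $2\lceil\sqrt{\log R}\,\rceil$ steps it satisfies $w=(z-1)^2/(2z)\le W(z)\le22$. Now apply Theorem 2.6 to $z^2-1$, for which $M=2$, $\beta=1/2$ and the dimension is one.

For (ii), let $u$ be the first coordinate vector and define $\theta$ by $2\theta=A(u,u)_1$. Choose $z_0$ from Theorem 2.2. For $\tau>0$ take

$$a=(1,\tau^{-2},\dots,\tau^{-2}),\qquad x=(z,\ \tau^{-1}+v_2,\dots,\tau^{-1}+v_d),$$

and start at $z=z_0$, $v=0$. In these variables,

$$c_1=\frac{1-z^2}{2z},\qquad c_i=-v_i\,\frac{2+\tau v_i}{2+2\tau v_i}\quad(i\ge2),$$

and the second system in (2.2) becomes

$$2zq_1+A(c,q)_1=\tfrac12A(c,c)_1,$$

$$2(1+\tau v_i)q_i+\tau A(c,q)_i=\tfrac\tau2A(c,c)_i\qquad(i\ge2).$$

These formulas extend continuously to $\tau=0$. At $\tau=0$ and $v=0$, the system is triangular. It is invertible exactly when the scalar step from $z$ exists, and the step then maps $(z,0)$ to $(\Phi(z),0)$.

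Consequently, each finite piece of the scalar orbit is the limit, as $\tau\to0$, of the first components of well-defined iterates. The inequalities in Theorem 2.2 are strict, so they persist for small $\tau>0$. $\square$

## 3 Applications.

We apply the results to two problems from [7] and to a matrix equation.

**Example 3.1.** The majorizing polynomial of [7] has the form $p(t)=\frac\mu2t^2-bt+a$, with positive coefficients and $t_0=0$. Suppose that $\delta=1-2\mu a/b^2>0$. The substitution $z=(b-\mu t)/(b\sqrt\delta)$ turns $p$ into a multiple of $z^2-1$, with $z_0=\delta^{-1/2}$. The parameter $\alpha$ of [7] corresponds to $\theta=\alpha/\mu$.

Consider all such polynomials with $\delta\ge\delta_0$, and ask for a fixed small accuracy relative to the distance between the roots. By Theorem 2.9, the best fixed ratio $\alpha/\mu$ needs $\sqrt{2\log(1/\delta_0)}+O(1)$ steps as $\delta_0\to0$.

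Table 3.1 shows an orbit for $R=10^{16}$, where $m=10^{-4}$. Both phases of Section 2.1 are visible.

Table 3.1: Rounded iterates for $z^2=1$ with $z_0=10^{14}$.

| $n$ | Newton ($\theta=0$) | Super-Halley ($\theta=1$) | $\theta=\theta_R$ |
|---|---|---|---|
| 1 | $5.00\times10^{13}$ | $2.50\times10^{13}$ | $1.00\times10^{10}$ |
| 2 | $2.50\times10^{13}$ | $6.25\times10^{12}$ | $1.00\times10^{6}$ |
| 3 | $1.25\times10^{13}$ | $1.56\times10^{12}$ | $100$ |
| 4 | $6.25\times10^{12}$ | $3.91\times10^{11}$ | $0.0350$ |
| 5 | $3.13\times10^{12}$ | $9.77\times10^{10}$ | $7.18$ |
| 6 | $1.56\times10^{12}$ | $2.44\times10^{10}$ | $0.337$ |
| 7 | $7.81\times10^{11}$ | $6.10\times10^{9}$ | $1.10$ |
| 8 | $3.91\times10^{11}$ | $1.53\times10^{9}$ | $0.998$ |

**Example 3.2.** In [7, Example 3.3], a semilinear elliptic equation is discretized as $B_0x+x^2/16=b_0$ in $\mathbb R^9$. The five-point matrix $B_0$ is a nonsingular M-matrix. After multiplication by 16, the system satisfies (I)–(III), with $x^*$ its positive solution.

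Every $x_0\ge0$ is stabilizing, and $0\le F'(x_0)^{-1}\le B_0^{-1}/16$ entrywise. So the cube $[0,\rho]^9$ lies in $\mathcal S_R$ for some $R=O(\rho^2)$. For large $\rho$, it also contains the points $x(z)$ of Lemma 2.5 for $z$ between 1 and a fixed positive multiple of $\rho$.

For a fixed small accuracy, the best multiple of $F''$ therefore needs $\Theta(\sqrt{\log\rho})$ steps in the worst case over this cube. The choice $A=F''$ made in [7] needs $\Theta(\log\rho)$. In both cases a step consists of two linear systems with the same sparsity.

**Example 3.3.** Consider the Riccati equation

$$S^*P+PS-PGP+Q=0,$$

where $Q$ is Hermitian and $G$ is positive definite. Suppose that it has a Hermitian solution for which all eigenvalues of $S-GP$ have negative real part. With $x=G^{1/2}PG^{1/2}$ and $T=G^{-1/2}SG^{1/2}$, it becomes

$$x^2-T^*x-xT-G^{1/2}QG^{1/2}=0.$$

Here $\exp(-tB)u=\exp(tT^*)\,u\exp(tT)$, so (II) holds, and (III) follows from Lyapunov's theorem. Each step (2.2) with $A=\theta F''$ consists of two Lyapunov equations. Theorems 2.6 and 2.8 apply without any commutation assumption on the coefficients or on the starting point.

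**Remark 3.1.** The parameter $\theta_R$ requires an upper bound $R$. It shortens the initial phase, but we claim no improvement in the term $C_F$, which depends on the dimension and on the conditioning at the solution. The constant 45 in Theorem 2.8 has not been optimized. The lower bounds do not cover parameters chosen adaptively from the iterates.

For a single equation with $d\ge2$, our lower bound covers the multiples of $F''$, while in Theorem 2.9(ii) the arbitrary operator $A$ is chosen before $a$. We do not know whether a general bilinear operator tailored to one such equation can improve on the order $\sqrt{\log R}$.
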